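\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\Lc{{\cal L}}
\def\Gc{{\cal G}}
\def\eps{\varepsilon}
\newcommand{\st}[1]{\langle #1\rangle}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\diamond$\medskip}

\begin{document}
\title{Thresholds and their Failure in Liquidity Management with a Secured Credit Line and Adjustment Costs of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the model of Pierre, Villeneuve and Warin, in which a cash-constrained firm has decreasing returns to scale, a secured credit line with a positive spread, and a proportional cost $\gamma$ of trading capital. The shape of its control regions was left open. For every $\gamma\in(0,1)$, we prove that marginal $q$ is nondecreasing in equity, provided an explicit set of indebted states is empty. Purchases and sales of capital then follow thresholds, and we construct an optimal policy for a firm below its optimal size and payout level. Under the same proviso, we find the sharp interest rate above which the credit line never finances investment, whatever the technology. We also show that for every $\gamma$ some technologies lead to sales in blocks. Without the proviso, thresholds can fail: for $\gamma$ close to one and expensive credit, a firm may sell assets that it would keep if it were poorer.\\

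\noindent{\it Keywords: Investment, dividend policy, credit line, singular control, marginal $q$}\\
\noindent{\it JEL Classification numbers:} C61; G31; G35.\\
\noindent{\it MSC Classification numbers:} 93E20; 49L25; 91G50.

\section{Introduction}

A firm that cannot issue shares can absorb a loss by spending cash, by borrowing, or by selling productive assets. The models of Jeanblanc and Shiryaev \cite{js} and Radner and Shepp \cite{rs} explain its demand for cash. Bolton, Chen and Wang \cite{bcw} combine the three instruments, and use constant returns to scale to keep a single state variable.

Pierre, Villeneuve and Warin \cite{pvw} introduced decreasing returns, which makes the problem two-dimensional. They characterized the value as a viscosity solution, and solved the case of costless investment with expensive credit. For a positive adjustment cost $\gamma$ they computed the control regions numerically. Their computations indicate that poor firms sell capital, that rich firms buy it up to an optimal size, and that the credit line does not finance investment. They left the proof open.

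This paper examines that picture for every $\gamma\in(0,1)$, with a smooth technology and a strictly positive spread. We define from the drift and volatility an explicit set $\Gc$ of indebted states, and obtain the following results.
\begin{itemize}
\item If $\Gc$ is empty, marginal $q$ is nondecreasing in equity and trades follow thresholds. This covers the exponential technology and linear interest of \cite{pvw} whenever the interest rate is at most the return on the first unit of capital. A local statement holds away from $\Gc$ for all parameters (Theorems \ref{T1} and \ref{T2}).
\item If $\Gc$ is empty and the interest rate is at least an explicit number $\lambda^*$, the credit line never finances investment. No smaller number works for all technologies and costs (Theorem \ref{T3}).
\item For every $\gamma$ and a sufficiently steep exponential technology, a firm of optimal size starts selling with a block of capital, and its value is not twice continuously differentiable (Theorem \ref{T4}).
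\item The condition on $\Gc$ cannot be dropped. For $\gamma$ close to one there are firms whose sales follow no threshold rule (Theorem \ref{T5}).
\end{itemize}

The closest earlier work is \cite{pvw2}, which treats finitely many sizes. It proves $C^1$ regularity when one-sided derivatives exist and describes the dividend region. Its Lemma 7 is the model for our Lemma \ref{div}(b). Problems with two technologies are studied by D\'ecamps and Villeneuve \cite{dv} and Ly Vath, Pham and Villeneuve \cite{lpv}. Threshold results for reversible investment, from Abel and Eberly \cite{ae} to Federico and Pham \cite{fp} and Jeon, Kim, Park and Reppen \cite{jkpr}, concern firms whose trades do not affect the diffusive state. Jumps and the loss of smooth fit were found in another nonconvex problem by De Angelis, Ferrari and Moriarty \cite{dfm}. Theorem \ref{T5} is a dynamic relative of the U-shaped investment curve of Cleary, Povel and Raith \cite{cpr}.

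Mathematically, the difficulty is that capital determines the volatility of equity and is paid for out of equity. We therefore have no concavity of the value function to work with. Our substitute is a family of bounds on the ratio of the value to the marginal value of cash. They compare the firm with the frictionless investors of Merton \cite{m} and H\o jgaard and Taksar \cite{ht}, at every capital price between the bid and the ask. Using such prices is the shadow price idea of portfolio theory, see \cite{km}. The bounds imply that a firm which wants more capital at a given price still wants it when it is richer.

Section 2 recalls the model and Section 3 states the results. Section 4 studies marginal $q$. Section 5 derives the optimal policy and the use of the credit line. Section 6 treats block sales and the counterexample. Two technical proofs are in the Appendix.

\section{The Model}

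Fix $\mu,\sigma,r>0$ and $\gamma\in(0,1)$. Capital $K\ge0$ is bought at the price $1+\gamma$ and sold at the price $1-\gamma$. It produces the cash flow $\beta(K)(\mu\,dt+\sigma\,dW)$. Cash earns nothing, and a debt $\ell$ costs $\alpha(\ell)$ per unit of time. The following assumption is always in force.

\begin{hyp}\label{H1}
The function $\beta$ is continuous, concave and bounded on $[0,\infty)$, with $\beta(0)=0$. It is $C^2$ on $(0,\infty)$, with $\beta'>0$. The function $\alpha$ is convex and $C^1$ on $[0,\infty)$, with $\alpha(0)=0$ and $\alpha'(0)>r$.
\end{hyp}

We put $\alpha=0$ on $(-\infty,0)$ and write $\alpha'$ for the right derivative. Let
\[
\theta=1-\gamma,\quad c=2\gamma,\quad \bar\beta=\beta(\infty),\quad
\Gamma_0=r+\frac{\mu^2}{2\sigma^2},\quad \delta=\frac r{\Gamma_0}.
\]
In place of the book equity $X$ of \cite{pvw}, we use its liquidation value $Y=X-\gamma K$. The debt is $(\theta K-Y)^+$, and
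\begin{equation}\label{dyn}
dY_t=b(Y_t,K_t)dt+\sigma\beta(K_t)dW_t-c\,dI^+_t-dZ_t,\qquad dK_t=dI_t^+-dI_t^-,
\end{equation}
where $b(y,k)=\mu\beta(k)-\alpha(\theta k-y)$. Purchases $I^+$, sales $I^-$ and dividends $Z$ are adapted and nondecreasing, and must keep $Y,K\ge0$. The filtered probability space is part of the control. With $\tau$ the first zero of $Y$, the shareholders' value is
\[
V(y,k)=\sup\E\int_{[0,\tau]}e^{-rt}dZ_t .
\]

\begin{lem}\label{basic}
For $z\ge0$, $k\le k'$ and $t\in(0,1)$,
\begin{gather}
V(y+z,k)\ge V(y,k)+z,\qquad V(y,k)\le V(y,k')\le V(y+c(k'-k),k),\label{trade}\\
V(ty,k)\ge V\big(ty,\beta^{-1}(t\beta(k))\big)\ge tV(y,k).\label{scale}
\end{gather}
Moreover $y\le V\le y+\mu\bar\beta/r$, and $V\le Ay^\delta$ for $y\le1$, where $A=\max(1/\delta,1+\mu\bar\beta/r)$. In particular, $V$ is continuous.
\end{lem}
\begin{pf}
An initial dividend or trade gives \eqref{trade}. The map $k\mapsto\beta^{-1}(t\beta(k))$ vanishes at $0$ and has slope at most $t$. Apply it to an admissible $K$. Cash flows are multiplied by $t$, and adjustment costs and interest at equity $tY$ by at most $t$. Paying $tZ$ and the savings as dividends gives \eqref{scale}. The upper bounds follow from It\^o's formula for $e^{-rt}Y_t$, and for $e^{-rt}AY_t^\delta$ until $Y$ reaches $1$.
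\end{pf}

Let $\Lc_kf=\frac12\sigma^2\beta(k)^2f_{yy}+bf_y-rf$. We use the dynamic programming principle and the following consequence of it \cite[Theorem 2]{pvw}: $V$ is a viscosity solution of
\begin{equation}\label{hjb}
\min(-\Lc_kV,\;V_y-1,\;V_k,\;cV_y-V_k)=0,\qquad y,k>0.
\end{equation}
As usual under a state constraint, the subsolution inequality also holds at $k=0$, for maxima relative to $\{k\ge0\}$, because its proof involves only admissible trajectories. We do not use uniqueness.

Multiplying $\Lc_kf$ by an integrating factor gives an elementary comparison principle.
\begin{itemize}
\item[(C)] Let $f'$ be locally Lipschitz and $\Lc_kf\ge0$ a.e. If $f(z),f'(z)\ge0$, then $f,f'\ge0$ to the right of $z$, and both are positive there if $(f(z),f'(z))\ne(0,0)$. If $f(z)=f'(z)=0$, then also $f\ge0$ to the left of $z$.
\end{itemize}

\section{Optimal Policies}

Let $\bar y(\cdot,k)$ be the inverse of $V(\cdot,k)$. We write $\st{v,k}=(\bar y(v,k),k)$ for the state with value $v>0$ and size $k$. For $k<k'$, define
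\[
Q(v;k,k')=1-\gamma+\frac{\bar y(v,k)-\bar y(v,k')}{k'-k}\in[1-\gamma,1+\gamma].
\]
This is the unit price at which shareholders are indifferent to trading the capital between $k$ and $k'$, that is, the average marginal $q$ of these units. We call a trade {\it optimal} if it leaves the value unchanged. Thus the sale from $k'$ to $k$ is optimal if $Q=1-\gamma$, and the purchase from $k$ to $k'$ is optimal if $Q=1+\gamma$.

The sizes reached from $\st{v,k}$ by optimal trades, together with $k$, form a compact interval
\[
J(v,k)=[S(v,k),P(v,k)].
\]
By continuity of $V$, the set-valued map $J$ is upper semicontinuous.

Let $B(y)=\max_kb(y,k)$, a concave function. We define $\Gc$ as the set of states $(y,k)\in(0,\infty)^2$ such that $\mu\beta'(k)<\theta\alpha'(\theta k-y)$ and
\[
\frac{B(y)-b(y,j)}{\beta(j)^2}<\frac{B(y)-b(y,k)}{\beta(k)^2}\quad\hbox{for some }j>k.
\]
A firm in $\Gc$ is in debt and loses money on its last unit of capital, yet a larger firm would lose less per unit of variance. These are the states where gambling may be attractive.

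\begin{theo}\label{T1}
Let $\gamma\in(0,1)$, $0<k<k'$ and $\underline v\ge0$. Suppose that $\st{v,j}\notin\Gc$ for all $j\in[k,k']$ and all positive $v\ge\underline v$.
\begin{itemize}
\item[(i)] If the purchase from $k$ to $k'$ is optimal at some $v\ge\underline v$, it is optimal at all greater values.
\item[(ii)] The values $v\ge\underline v$ at which the sale from $k'$ to $k$ is optimal form an interval.
\item[(iii)] If $\underline v=0$, then $Q(\cdot\,;k,k')$ is nondecreasing.
\end{itemize}
\end{theo}

Statements (i) and (ii) thus apply to debt-free states for all parameters. Statement (iii) applies everywhere under the next assumption.

\begin{hyp}\label{H2}
The set $\Gc$ is empty.
\end{hyp}

\begin{rem}\label{suff}\rm
Assumption \ref{H2} holds if the drift $b(y,\cdot)$ is a concave function of $\beta^2$. Indeed, $B-b$ is then convex in $\beta^2$ and vanishes at the maximizers, so $(B-b)/\beta^2$ is nondecreasing beyond them. This covers every $\alpha$ when $\beta^2$ is concave. It also covers the specification of \cite{pvw},
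\begin{equation}\label{expo}
\alpha(\ell)=\lambda\ell^+,\qquad\beta(k)=\bar\beta(1-e^{-Mk/\bar\beta}),
\end{equation}
when $\theta\lambda\le\mu M$. In that case the derivative of $\mu\beta-\theta\lambda k$ with respect to $\beta^2$ is $\frac{\mu-\theta\lambda/M}{2\beta}-\frac{\theta\lambda/M}{2(\bar\beta-\beta)}$, which decreases.
\end{rem}

We will see that $V_y$ exists for $y,k>0$. Let $v^*=\inf\{V(y,k):y,k>0,\ V_y(y,k)=1\}$ be the lowest payout value.

\begin{theo}\label{T2}
Under Assumption \ref{H2}, the following holds for every $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] The targets $S$ and $P$ are nondecreasing in $v$. For $k>0$ there are thresholds $d(k),i(k)\in[0,\infty]$ such that some sale is optimal if $v<d(k)$ and none if $v>d(k)$, while some purchase is optimal if $v>i(k)$ and none if $v<i(k)$.
\item[(ii)] Suppose $v^*>0$. There is a size $k^*$ with $\mu\beta(k^*)=rv^*$ and $P(v^*,k)=k^*$ for all $k\in(0,k^*]$. The state $\st{v^*,k^*}$ is debt-free.
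\item[(iii)] If $v^*>0$, every state with $0<k\le k^*$ and $0<V\le v^*$ admits an optimal policy of the following form. After an initial wait, it alternates between phases where $K_t=S(m_t,k_0)$ and phases where $K_t=P(M_t,k_0)$. Here $k_0$ is the size at the start of the phase, and $m_t$, $M_t$ are the running minimum and maximum of the value during the phase. The size never exceeds $k^*$, and dividends are paid only at $\st{v^*,k^*}$.
\end{itemize}
\end{theo}

We say that the credit line {\it finances investment} if some optimal purchase ends with positive debt. Put
\[
\lambda^*=\sup_{0<m<\mu}\Big\{\frac{2rm}{\mu+m}+\frac{m(\mu-m)}{\sigma^2}\Big\}.
\]

\begin{theo}\label{T3}
\begin{itemize}
\item[(i)] Under Assumption \ref{H2}, if $\alpha'(0)\ge\lambda^*$, the credit line does not finance investment.
\item[(ii)] The same conclusion holds for \eqref{expo} if $\theta\lambda\le\mu M$ and $\mu\lambda M\ge\Gamma_0^2$.
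\item[(iii)] If $r<\lambda<\lambda^*$, there is $M>\lambda/\mu$ such that, for \eqref{expo} and all small $\gamma$, the credit line finances investment.
\end{itemize}
\end{theo}

With the values $\mu=0.25$, $r=0.02$, $\sigma=0.3$, $\lambda=0.08$ of \cite[Figure 3]{pvw}, statement (ii) confirms the numerical finding for every $\gamma$ as soon as $M\ge7$. Since $\lambda^*>0.18$ for these values, the finding is false for some other $M$ and small $\gamma$.

\begin{theo}\label{T4}
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{H2} holds, that $v^*>0$, and that the firm of size $k^*$ starts selling while it still has cash: $y_d:=\bar y(d(k^*),k^*)>\theta k^*$. Then it sells a block: $\lim_{v\uparrow d(k^*)}S(v,k^*)<k^*$. Moreover, $V_{yy}(\cdot,k^*)$ is discontinuous at $y_d$.
\item[(ii)] For any $\gamma\in(0,1)$, $\lambda>r$ and $\bar\beta>0$, these hypotheses hold for \eqref{expo} when $M$ is large.
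\end{itemize}
\end{theo}

\begin{theo}\label{T5}
Given $\mu,\sigma,r$, for every $\gamma$ close enough to $1$ there are a linear $\alpha$ and a technology $\beta$ satisfying Assumption \ref{H1}, sizes $l<k$ and equity levels $y<y'$ such that
\[
V(y',l)=V(y',k)\qquad\hbox{and}\qquad V(y,l)<V(y,k).
\]
\end{theo}

The richer firm sells, while the poorer one strictly prefers not to make this sale. We do not know whether this can happen for small $\gamma$. We also make no claim about the regularity of $d$ and $i$ in $k$, and we construct the optimal process only from the states of Theorem \ref{T2}(iii).

\section{Marginal $q$}

Assumption \ref{H2} is not used in this section.

\subsection{Reduction to differential inequalities}

Define
\[
\eta=\frac{rV}{V_y},\qquad\rho=-\frac{V_{yy}}{V_y},\qquad
\Phi(y,k,\eta)=\frac{2(b(y,k)-\eta)}{\sigma^2\beta(k)^2}.
\]
Then $\eta_y=r+\eta\rho$, and $\Lc_kV=0$ means $\rho=\Phi$. The next lemma is proved in the Appendix.

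\begin{lem}\label{ode}
On $(0,\infty)^2$, $V_y$ exists, is continuous, and is locally Lipschitz in $y$, locally uniformly in $k$. It has the same value at all states $\st{v,j}$ with $0<j\in J(v,k)$. For each $k>0$ and a.e.\ $y$, with $v=V(y,k)$:
\begin{itemize}
\item $\rho\ge\Phi(y,k,\eta)$;
\item if $V_y=1$, then $\rho=0$;
\item if $V_y>1$, then $\rho\le\Phi(\st{v,j},\eta)$ for some positive $j\in J(v,k)$.
\end{itemize}
\end{lem}

We call such a $j$ an {\it active size} of $\st{v,k}$. When we choose points from a set of positive measure, we always choose them where Lemma \ref{ode} applies.

\subsection{Comparison with frictionless investors}

For $\lambda\ge0$ and $\nu>0$, let $\Sigma=\nu^2/(2\sigma^2)$, and let $\Gamma=\Gamma(\lambda,\nu)>\max(\lambda,r)$ be the larger root of
\begin{equation}\label{Gam}
(\Gamma-\lambda)(\Gamma-r)=\Sigma\,\Gamma .
\end{equation}

\begin{lem}\label{merton}
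Let $q\in[0,c]$, $\bar x\ge0$ and $w(y,k)=y+qk+\bar x$. If $b\le\lambda w+\nu\beta$ on $[0,\infty)^2$, then $\eta\le\Gamma w$.
\end{lem}
\begin{pf}
An optimal trade does not increase $w$. Hence, at a.e.\ point where $\eta>\Gamma w$, Lemma \ref{ode} gives
\[
\eta\rho\le\eta\max_{u>0}\frac{2(\lambda w+\nu u-\eta)}{\sigma^2u^2}
=\frac{\Sigma\eta}{\eta-\lambda w}\le\frac{\Sigma\Gamma}{\Gamma-\lambda}=\Gamma-r .
\]
So $\eta-\Gamma w$ is nonincreasing in $y$ wherever it is positive. If it were positive somewhere, $\eta$ would be bounded away from zero near $y=0$. Then $\log V$ would be bounded there, contradicting $V(0,k)=0$.
\end{pf}

Taking $\lambda=q=\bar x=0$ and $\nu=\mu$, and using \eqref{scale} for the lower bound, we obtain
\begin{equation}\label{eta}
ry\le\eta\le\Gamma_0y .
\end{equation}
Now fix a capital price $\theta+q$ with $q\in[0,c]$. To a state $(y,k)$ we attach
\[
\lambda=\alpha'(\theta k-y),\qquad\nu=\mu-\frac{(\theta+q)\lambda}{\beta'(k)},\qquad
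R=b-\eta,\qquad D=\frac{\nu\beta(k)}2-R .
\]
The sign of $D$ tells whether a small purchase at this price increases $\Phi$, with $\eta$ fixed. Convexity of $\alpha$ and $\beta^{-1}$ gives, for all $(z,j)$,
\begin{equation}\label{tan}
b(z,j)\le b(y,k)+\lambda(z+qj-y-qk)+\nu(\beta(j)-\beta(k)).
\end{equation}
If $\lambda>0$, the right side is $\lambda w(z,j)+\nu\beta(j)$, and $\bar x\ge0$ because $b(0,0)=0$. If also $\nu>0$, Lemma \ref{merton} yields at $(y,k)$
\begin{equation}\label{key}
\lambda w=b-\nu\beta,\qquad \eta=\lambda w+\frac{\nu\beta}2+D\le\Gamma w .
\end{equation}

\begin{lem}\label{dara}
Let $\nu_0=\min\{\mu,\sigma^2(\alpha'(0)-r)/\mu\}$. At every state and for every $q\in[0,c]$:
\begin{itemize}
\item[(a)] if $\nu=0$, then $R>0$;
\item[(b)] if $\nu\ge0$ and $D\ge0$, then $\nu\ge\nu_0$;
\item[(c)] if $\nu>0$ and $|D|\le\nu\beta/2$, then $r+\eta\Phi-\lambda\ge\Sigma-4\Gamma D^2/(\nu\beta)^2$.
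\end{itemize}
\end{lem}
\begin{pf}
(a) Here $\lambda>r$. Averaging \eqref{tan} with $b\le\mu\beta$ gives $b\le(1-t)\lambda w+t\mu\beta$ everywhere. Since $\Gamma((1-t)\lambda,t\mu)=(1-t)\lambda+O(t^2)<\lambda$ for small $t$, Lemma \ref{merton} gives $\eta<\lambda w=b$ at $(y,k)$.

(b) If $\lambda=0$, then $\nu=\mu$. Otherwise $\nu>0$ by (a), and \eqref{key} and \eqref{Gam} give
\[
\frac{\nu\beta}2\le(\Gamma-\lambda)w\le\frac{\Sigma\lambda w}{\lambda-r}\le\frac{\Sigma\mu\beta}{\lambda-r}.
\]

(c) Let $\zeta=\nu\beta/2+D$. By \eqref{key}, $\eta\ge\Gamma\zeta/(\Gamma-\lambda)=(\Gamma-r)\zeta/\Sigma$. This also holds when $\lambda=0$, because then $\zeta=\eta$. Multiplying by $\Phi=(\nu\beta-2D)/(\sigma\beta)^2\ge0$ gives
\[
\eta\Phi\ge(\Gamma-r)\big(1-4D^2/(\nu\beta)^2\big).
\]
We conclude with $\Gamma-\lambda\ge\Sigma$.
\end{pf}

\subsection{Dividends}

\begin{lem}\label{div}
Let $k>0$.
\begin{itemize}
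\item[(a)] Suppose $P(v,k)\le\bar k\le\infty$ for all $v$. Then $V_y(y,k)=1$ whenever $rV(y,k)\ge\mu\beta(\bar k)$. In particular $V(y,k)\le y+\mu\beta(\bar k)/r$.
\item[(b)] Suppose $V_y(y,k)=1$, and let $z$ be the least number such that $V_y(\cdot,k)=1$ on $(z,y]$. If $z>0$ and $v=V(z,k)$, there is $j\in J(v,k)$ such that $\mu\beta(j)=rv$ and $\st{v,j}$ is debt-free. In all cases, $V(y,k)=V(y,\min(k,y/\theta))$.
\item[(c)] If $V_y(y,k)>1$, then $\eta(y,k)\le B(y)$.
\item[(d)] If some purchase ending at size $k$ is optimal, then $\mu\beta'(k)\ge rc$.
\end{itemize}
\end{lem}
\begin{pf}
Where $V_y>1$ and $\rho>0$, an active size satisfies $b(\st{v,j})>\eta$. We use this fact in (a), (b) and (c).

(a) Suppose $rV>\mu\beta(\bar k)$ and $V_y>1$ at $y$. As $V-y$ is bounded, there are points to the right of $y$ where $\rho>0$ and $V_y>1$ is arbitrarily close to $1$. There $\eta>\mu\beta(\bar k)\ge b(\st{v,j})$, a contradiction.

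(b) If $z=0$, then $V(y,k)=y$ and the claim is clear. Otherwise there are points increasing to $z$ where $V_y>1$ and $\rho>0$. A limit $j\in J(v,k)$ of their active sizes satisfies $b(z_j,j)\ge rv$, where $z_j=\bar y(v,j)\le z$. The function $f=V_y(\cdot,j)-1\ge0$ vanishes at $z_j$, and
\[
\tfrac12\sigma^2\beta(j)^2f'\le rV-b(1+f).
\]
This forces $b(z_j,j)=rv$. If $\theta j>z_j$, the right side at $z_j+t$ is at most $Cf+r\int_{z_j}^{z_j+t}f-(\alpha'(0)-r)t$ for small $t>0$. Gronwall's lemma gives $f=0$ there, and the inequality is then false. So $\theta j\le z_j$. If $j\ge k$, the last claim is trivial. If $j<k$, it follows from $V(y,k)=V(z,j)+y-z\le V(y,j)$.

(c) Let $\lambda$ be a supergradient of $B$ at $y$. If $\lambda\ge r$, apply Lemma \ref{merton} to the tangent line of $B$, with $q=0$ and $\nu\downarrow0$. If $\lambda<r$, let $y'>y$ be the first point where $V_y=1$. Approaching it from the left gives $rV(y',k)\le B(y')\le B(y)+r(y'-y)$. Hence $\eta\le rV(y,k)\le B(y)$.

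(d) Let the purchase end at $(y,k)$ with value $v$, and put $k_t=\beta^{-1}(t\beta(k))$. For $t<1$ close to $1$, Lemma \ref{basic} gives
\[
v=V(y+c(k-k_t),k_t)\ge tv+(1-t)y+c(k-k_t).
\]
So $c\beta(k)/\beta'(k)\le v-y\le\mu\bar\beta/r$, and the supremum $\bar k$ of such sizes is finite. By (a), we even have $v-y\le\mu\beta(\bar k)/r$. Letting $k\to\bar k$ gives $\mu\beta'(\bar k)\ge rc$, and $\beta'$ is nonincreasing.
\end{pf}

\subsection{Proof of Theorem \ref{T1}}

\begin{lem}\label{wish}
Fix $q\in(0,c]$ and a state $(y,k)$, and let $\eta=\eta(y,k)$.
\begin{itemize}
\item[(a)] Suppose $(y,k)\notin\Gc$, $\eta\le B(y)$, and $\Phi(z,j,\eta)\ge\Phi(y,k,\eta)$ for some $j>k$ and $z\le y-q(j-k)$. Then $\nu\ge\nu_0$ and $D\ge0$.
\item[(b)] If $\nu>0$ and $D>0$, then $\Phi(z,j,\eta)<\Phi(y,k,\eta)$ for all $0<j<k$ and $z\le y+q(k-j)$.
\end{itemize}
\end{lem}
\begin{pf}
Let $t=\beta(j)/\beta(k)$. In both cases \eqref{tan} gives $b(z,j)-\eta\le R+\nu\beta(k)(t-1)$.

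(a) We get $\nu\beta(k)\ge R(t+1)$. If $R\ge0$ or $\nu\ge0$, then $\nu\ge0$ and $D\ge0$, and Lemma \ref{dara}(b) applies.

Suppose $R<0$ and $\nu<0$. By Lemma \ref{dara}(a), no smaller $q\ge0$ makes $\nu$ vanish, so $\mu\beta'(k)<\theta\lambda$. The state $(y,j)$ is in debt and $z<y$, hence $\Phi(y,j,\eta)>\Phi(y,k,\eta)$. As $\beta(j)>\beta(k)$, this inequality persists when $\eta$ is increased to $B(y)$. It then says that $(y,k)\in\Gc$, a contradiction.

(b) If $R\le0$, then $R+\nu\beta(k)(t-1)<R\le Rt^2$. If $R>0$, then $R+\nu\beta(k)(t-1)<R(2t-1)\le Rt^2$.
\end{pf}

For a block of $\eps$ units, the gap $\bar y(v,k)-\bar y(v,k+\eps)$ lies in $[0,c\eps]$. The main step is that it can fall only by $O(\eps^2)$.

\begin{pro}\label{main}
Let $k$ and $k'=k+\eps$ lie in a fixed compact subinterval of $(0,\infty)$, and let $g(v)=\bar y(v,k)-\bar y(v,k')$. Suppose that $0<v_0<v_1$, that $g'(v_0)=g'(v_1)=0$, that $g(v_1)<g<g(v_0)$ on $(v_0,v_1)$, and that $\st{v_0,k}\notin\Gc$. If $\eps\le\eps_0$, then $g(v_0)-g(v_1)\le C\eps^2$. The constants $\eps_0>0$ and $C$ depend only on the model and the compact interval.
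\end{pro}
\begin{pf}
Throughout we use $q=g(v_0)/\eps\in(0,c]$. Let $N(v)=V_y(\st{v,k})-V_y(\st{v,k'})$. Then $N$ has the sign of $-g'$, and $N'=\rho(\st{v,k'})-\rho(\st{v,k})$ a.e. At $v_0$, and again at $v_1$, the two sizes share the same $\eta$.

{\it Step 1: $\nu\ge\nu_0$ and $D\ge0$ at $(y_0,k)=\st{v_0,k}$.} There are values decreasing to $v_0$ at which $N>0$ and $N'>0$. At these values $V_y(\st{v,k})>1$, and $\rho(\st{v,k'})$ exceeds the value of $\Phi$ at $\st{v,k}$. Lemma \ref{div}(c) gives $\eta(y_0,k)\le B(y_0)$ in the limit.

Suppose $V_y(\st{v,k'})>1$ along a subsequence. A limit $j\in J(v_0,k')$ of active sizes satisfies $\Phi(\st{v_0,j},\eta)\ge\Phi(y_0,k,\eta)$. We have $j>k$ because $g(v_0)>0$. Whether $j\le k'$ or $j>k'$, we have $\bar y(v_0,j)\le y_0-q(j-k)$. So Lemma \ref{wish}(a) applies.

Otherwise $V_y(\st{v,k'})=1$ and $\rho(\st{v,k'})=0$ along a subsequence. Then $R\le0$ at $(y_0,k)$, and $V_y(\st{v_0,k'})=1$. The sale from $k'$ to $k$ is not optimal at $v_0$, so Lemma \ref{div}(b) gives $\theta k<y_0$. Hence $\nu=\mu$ and $D>0$.

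{\it Step 2: $\nu>0$ and $D>0$ at $(y,k')$ for all $y>y_0+C\eps$.} By Step 1, $\eta(y_0,k)\ge\nu_0\beta(k)/2$, so $y_0$ is bounded away from zero by \eqref{eta}. By Lemma \ref{div}(a), $g$ is constant beyond $\mu\bar\beta/r$, so $v_1\le\mu\bar\beta/r$. The local bounds of Lemma \ref{ode} are therefore uniform.

Put $y_1=y_0+\theta\eps$. The state $(y_1,k')$ has the same debt and the same $\lambda$ as $(y_0,k)$. It lies within $2\eps$ of $\st{v_0,k'}$, where $\eta$ equals $\eta(y_0,k)$. Thus $\nu\ge\nu_0/2$ and $D\ge-C\eps$ at $(y_1,k')$.

As $y$ increases with $k'$ fixed, $\nu$ is nondecreasing, and
\[
-R_y=r+\eta\rho-\lambda\ge r+\eta\Phi-\lambda .
\]
By Lemma \ref{dara}(c), there are constants $d_0,s_0>0$ such that $-R_y\ge s_0$ wherever $y\ge y_1$ and $|D|\le d_0$. If $C\eps<d_0$, it follows that
\[
D(y,k')\ge\min\{d_0,\,-C\eps+s_0(y-y_1)\},\qquad y\ge y_1 .
\]

{\it Step 3.} There are values increasing to $v_1$ at which $N>0$ and $N'<0$. There $V_y(\st{v,k})>1$ and $\rho(\st{v,k})>\rho(\st{v,k'})$. A limit $j\in J(v_1,k)$ of active sizes therefore satisfies
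\[
\Phi(\st{v_1,j},\eta)\ge\Phi(\st{v_1,k'},\eta).
\]
Here $j>0$, since $\Phi\to-\infty$ as the size tends to $0$. Since $g(v_1)<q\eps\le c\eps$, we have $j<k'$ and $\bar y(v_1,j)\le\bar y(v_1,k')+q(k'-j)$. By Lemma \ref{wish}(b) and Step 2, $\bar y(v_1,k')\le y_0+C\eps$. Hence $v_1-v_0\le C\eps$. As $g'$ is Lipschitz and vanishes at $v_0$, the result follows.
\end{pf}

To prove Theorem \ref{T1}, divide $[k,k']$ into blocks of length $\eps$, and let $g$ be the gap of one block. It is constant for large $v$, and $g(0+)=0$. Let $a\ge\underline v$ be such that $g(a)\in\{0,c\eps\}$. We claim that
\begin{equation}\label{almost}
g(v')\ge g(v)-C\eps^2\qquad\hbox{for }a\le v<v'.
\end{equation}
Suppose $g(v')<g(v)$. Let $v_0$ be the last maximizer of $g$ on $[a,v']$. Let $v_1$ be the first minimizer of $g$ on $[v_0,\infty)$, and replace $v_0$ by the last maximizer on $[a,v_1]$. Then $g(v_0)\ge g(v)$ and $g(v_1)\le g(v')$. If $v_0=a$, then $g(a)=c\eps$ is a global maximum, so $g'(v_0)=0$ in every case. Proposition \ref{main} gives \eqref{almost}.

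For (i), take for $a=v$ a value at which the purchase is optimal. For (ii), take for $a$ and $v'$ two values at which the sale is optimal. For (iii), take $a=0$. In each case, sum \eqref{almost} over the blocks and let $\eps\to0$.\hfill$\diamond$

\section{Solving the free boundary problem}

Assumption \ref{H2} holds in this section.

\subsection{Proof of Theorem \ref{T2}}

Statement (i) follows from Theorem \ref{T1}(iii). Suppose $v^*>0$. Apply Lemma \ref{div}(b) to states with $V_y=1$ whose values tend to $v^*$. In the limit we obtain a debt-free state $\st{v^*,k^*}$ with $V_y=1$ and $\mu\beta(k^*)=rv^*$. The same lemma shows that $k^*\in J(v^*,k)$ whenever $V_y(\st{v^*,k})=1$.

By Theorem \ref{T1}(iii), $V_y(\st{v,k})$ is nondecreasing in $k$. So $k^*\in J(v^*,k)$ for all $k\in(0,k^*]$. If $k=P(v^*,k^*)$ exceeded $k^*$, then $V_y(\st{v^*,k})=1$, and both the purchase and the sale between $k^*$ and $k$ would be optimal. This is impossible, which proves (ii).

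The construction in (iii) is given in the Appendix. It rests on two lemmas, which keep the size positive and separate successive phases.

\begin{lem}\label{floor}
If $v<v^*$, $l=S(v,k)<k$ and $y=\bar y(v,k)$, then $\theta l\ge y$ or $\mu\beta(l)\ge2ry$.
\end{lem}
\begin{pf}
Otherwise choose $l<j<j'<k$ with $\theta j'<y$ and $\mu\beta(j')<2ry$. By Theorem \ref{T1}, $V(\cdot,j)=V(\cdot,j')$ on $(0,y]$, and the active sizes of $j$ there are at most $j$. For $z<y$ close to $y$, \eqref{eta} shows that $\Phi(z,\cdot,\eta)$ is strictly increasing on $(0,j']$. Lemma \ref{ode} then gives $\rho\le\Phi(z,j,\eta)<\Phi(z,j',\eta)\le\rho$.
\end{pf}

\begin{lem}\label{sep}
Let $v\le v^*$ and $0<k\le k^*$.
\begin{itemize}
\item[(a)] Suppose $l=S(v,k)<k$ and $y=\bar y(v,l)$. Let $F(\cdot,j)$ solve $\Lc_jF=0$, with value $v$ and slope $V_y(y,l)$ at $y$. Then $\partial_jF\ge c\,\partial_zF$ at some point $(z,j)$ of $[y,\bar y(i(l),l)]\times[l,k]$.
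\item[(b)] For every $\eps>0$ there is $\kappa>0$ such that, when $v,l\ge\eps$: if $l=S(v,k)<k$ then $i(l)\ge v+\kappa$, and if $l=P(v,k)>k$ then $d(l)\le v-\kappa$.
\end{itemize}
\end{lem}
\begin{pf}
(a) The function $F$ is $C^1$, because $b$ is locally Lipschitz and is $C^1$ off the line $z=\theta j$. We have $v\le i(l)\le v^*$. Put $y_i=\bar y(i(l),l)$. By (C), $V(\cdot,j)\le F(\cdot,j)$ for $j\in[l,k]$. By Lemma \ref{ode}, $V(\cdot,l)=F(\cdot,l)$ on $[y,y_i]$.

If $P(i(l),l)>l$, let $v_n=i(l)$. Otherwise $i(l)<v^*$, and we take $v_n<v^*$ decreasing strictly to $i(l)$. Put $z_n=\bar y(v_n,l)$ and $j_n=\min(P(v_n,l),k)>l$. In the second case $j_n\to l$ and the active sizes on $(y_i,z_n)$ lie in $[l,j_n]$, so $|\Lc_lV|\le C(j_n-l)$ there. In both cases,
\[
F(z_n-c(j_n-l),j_n)\ge V(z_n,l)\ge F(z_n,l)-o(1)(j_n-l).
\]
Apply the mean value theorem along this segment and let $n\to\infty$.

(b) Near $z=y$ we have $|\partial_jF|\le C|z-y|$ and $\partial_zF\ge1-C|z-y|$, uniformly for $v,l\ge\eps$. So (a) gives $i(l)-v\ge y_i-y\ge\kappa$.

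After a purchase ending at $(y,l)$, exchange left and right. For $j<l$ close to $l$, let $F(\cdot,j)$ take the value $v$ and the slope $V_y(y,l)$ at $y+c(l-j)$. Then $\partial_jF=c\,\partial_zF\ge c$ at that point, and $V\le F$ by (C). If $d(l)\ge v/2$, the argument of (a), applied to sales at values tending to $d(l)$, gives a point between $\bar y(d(l),l)$ and $y$ where $\partial_jF\le0$. This point is at least a fixed distance from $y$.
\end{pf}

\subsection{Proof of Theorem \ref{T3}}

Suppose that the purchase from $k$ to $k'$ is optimal at $v$ and ends in debt. Choose $k<l<l'<k'$ with $\st{v,l}$ in debt. At slightly greater values the purchase is still optimal, by Theorem \ref{T1}. There $V(\cdot,l)$ and $V(\cdot,l')$ are translates of each other, and no sale from $l$ or $l'$ is optimal. By Lemma \ref{div}(b), $V_y>1$. An active size $j\ge l'$ of $\st{v',l'}$, at such a value $v'$, satisfies
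\[
\Phi(\st{v',j},\eta)\ge\rho\ge\Phi(\st{v',l},\eta).
\]
Lemma \ref{wish}(a), with $q=c$, gives $\nu>0$ and $D\ge0$ at $(y,l)=\st{v',l}$, where the debt is $\ell=\theta l-y>0$.

Put $m=\mu-\nu=(1+\gamma)\lambda/\beta'(l)\in(0,\mu)$. By \eqref{key},
\begin{equation}\label{cred}
\lambda w=m\beta-\alpha(\ell)<m\beta,\qquad\lambda w+\tfrac12(\mu-m)\beta\le\eta\le\Gamma w .
\end{equation}
Hence $\Gamma>\Gamma_1:=\lambda(\mu+m)/(2m)>\lambda$. So $\Gamma_1$ lies between the roots of \eqref{Gam}, which means
\begin{equation}\label{crit}
\Gamma_1<r+\frac{\mu^2-m^2}{2\sigma^2},\quad\hbox{or equivalently}\quad
\lambda<\frac{2rm}{\mu+m}+\frac{m(\mu-m)}{\sigma^2}.
\end{equation}
As $\alpha'(0)\le\lambda$, this proves (i).

Next, $\alpha(\ell)\le\lambda\ell\le\Gamma_0\ell$. So \eqref{cred} and \eqref{eta} give $(\mu+m)\beta(l)\le2\Gamma_0\theta l$. For \eqref{expo} we have $\beta(l)^2/\beta'(l)\ge Ml^2$, and therefore $(\mu+m)\beta(l)\ge2\sqrt{\mu\lambda M}\,l$. This proves (ii).

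For (iii), choose $m\in(0,\mu)$ satisfying \eqref{crit}, and put $M=\lambda/m$. Suppose that the credit line does not finance investment along a sequence $\gamma_n\to0$. By \eqref{trade}, \eqref{eta} and Lemma \ref{ode}, a subsequence of the functions $V_n(\cdot,k)$ converges in $C^1_{\rm loc}$ to a limit that does not depend on $k>0$. Pass to the limit in the integrated inequalities of Lemma \ref{ode}, using small sizes for the upper one. With $\theta=1$, we obtain for a.e.\ $y$
\[
\sup_{k>0}\Phi(y,k,\eta)\le\rho\le\max\Big\{0,\sup_{k\le y}\Phi(y,k,\eta)\Big\}.
\]
Let $H(y)=\frac12(\mu+\lambda/\beta'(y))\beta(y)$. As $y\to0$, $H(y)\sim\Gamma_1y$ and $H(y)<\mu\beta(y)$. If $H(y)<\eta<\mu\beta(y)$, then $\Phi(y,\cdot,\eta)$ increases up to some $k>y$ and is positive there, which is impossible. By continuity, one of two cases holds for all small $y$.

If $\eta\ge\mu\beta(y)$, then $\rho\le0$ and $\eta\le ry$, contradicting $\mu M>r$. If $\eta\le H(y)$, choose $k$ with $\beta(k)=2\eta/(\mu+m)$. The debt is then $o(y)$, so
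\[
\eta'\ge r+\eta\Phi(y,k,\eta)=r+\frac{\mu^2-m^2}{2\sigma^2}-o(1).
\]
By \eqref{crit}, this contradicts $\eta\le H(y)$.\hfill$\diamond$

\section{Block sales and the failure of thresholds}

\subsection{Proof of Theorem \ref{T4}(i)}

Put $d=d(k^*)$ and $y^*=\bar y(v^*,k^*)$. Suppose that $S(v,k^*)\to k^*$ as $v\uparrow d$. Let $F(\cdot,j)$ solve $\Lc_jF=0$, with the value and slope of $V(\cdot,k^*)$ at $y_d$, and put $f=F(\cdot,k^*)$. Then $f=V(\cdot,k^*)$ on $[y_d,y^*]$. Passing to the limit in Lemma \ref{sep}(a) gives
\begin{equation}\label{reach}
\partial_jF(z,k^*)\ge cf'(z)\quad\hbox{for some }z\in(y_d,y^*].
\end{equation}
There is no debt on $[y_d,\infty)$, so the equation has constant coefficients. We have $f''(y^*)=0<f'''(y^*)$, and $f''$ has only one zero. Thus $f''(y_d)<0$.

We now use sizes above $k^*$ to contradict \eqref{reach}. Let $z_0=y_d-f(y_d)/f'(y_d)$. For $j>k^*$ close to $k^*$, put $t=\beta(j)/\beta(k^*)$ and
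\[
f^j(z)=tf\big(z_0+(z-z_0)/t\big).
\]
Then $\Lc_jf^j=0$ on $[y_d,\infty)$, and $f^j$ has slope $1$ at $z_0+t(y^*-z_0)$. Its derivative in $j$ at $k^*$ is
\[
U(z)=\frac{\beta'(k^*)}{\beta(k^*)}\big(f(z)-(z-z_0)f'(z)\big),\qquad U(y_d)=0,\quad U'(y_d)>0 .
\]
A firm of size $j$ can pay dividends at $z_0+t(y^*-z_0)$ until it reaches $y_d$, and then sell down to $k^*$. Hence, on $[y_d,y^*]$,
\[
f^j(z)-o(j-k^*)\le V(z,j)\le V(z+c(j-k^*),k^*),
\]
which gives $U\le cf'$. But $U-\partial_jF(\cdot,k^*)$ is annihilated by $\Lc_{k^*}$, vanishes at $y_d$ and has positive slope there. By (C) it is positive on $(y_d,y^*]$. This contradicts \eqref{reach}, so $l:=\lim_{v\uparrow d}S(v,k^*)<k^*$.

It follows that $d<v^*$, so $\rho(y_d+,k^*)=\Phi(k^*)$, where $\Phi(j)$ stands for $\Phi(y_d,j,\eta)$. On $(0,y_d]$, all sizes in $[l,k^*]$ have the same value. Fix $l<j_1<j_2<k^*$. If $\rho(\cdot,k^*)$ were continuous at $y_d$, Lemma \ref{ode} applied to $j_2$ and $j_1$ would give $\Phi(j_2)\le\Phi(k^*)\le\Phi(j)$ for some $j\le j_1$. This is impossible, because $u\mapsto(\mu u-\eta)/u^2$ is strictly increasing and then strictly decreasing.\hfill$\diamond$

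\subsection{Steep technologies}

Let $f_0$ solve $\frac12\sigma^2f_0''+\mu f_0'-rf_0=0$ with $f_0(0)=0$ and $f_0'(0)=1$. Define $\bar p$ by $1/\bar p=\min_{[0,\infty)}f_0'>0$. An increasing solution of $\Lc_kf=0$ is a subsolution of the debt-free equation. Comparing it with a rescaled $f_0$ by (C), we get
\begin{equation}\label{pbar}
\Lc_kf=0,\quad f(y)\ge0,\quad f'(y)>0\quad\Longrightarrow\quad f'\ge f'(y)/\bar p\ \hbox{ on }[y,\infty).
\end{equation}

\begin{lem}\label{steep}
Fix $\gamma$, $\alpha$ and $u_0>0$, and put $y_a=\mu u_0/(2\Gamma_0)$. Let $\beta_n$ be technologies such that $\beta_n(k_n)\ge u_0$ for some $k_n\to0$. Then $\liminf V_n(y,0)\ge y_a^{1-\delta}y^\delta$ for $0<y\le y_a$.
\end{lem}
\begin{pf}
By Lemma \ref{basic}, any subsequence has a further subsequence along which the functions $V_n(\cdot,k)/V_n(y_a,0)$, $k\le k_n$, converge to a common limit. At the sizes $\beta_n^{-1}(u)$, $0<u\le u_0$, Lemma \ref{ode} gives convergence in $C^1_{\rm loc}$. So the limit satisfies $\eta'\ge r+2\eta(\mu u-\eta)/(\sigma u)^2$ a.e., for all such $u$. On $(0,y_a]$ we may take $u=2\eta/\mu$, which gives $\eta'\ge\Gamma_0$. By \eqref{eta}, $\eta=\Gamma_0y$, so the limit is $(y/y_a)^\delta$. Finally, $V_n(y_a,0)\ge y_a$.
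\end{pf}

\noindent{\bf Proof of Theorem \ref{T4}(ii):} Let $M\to\infty$. Assumption \ref{H2} holds by Remark \ref{suff}. By Lemma \ref{steep}, there is $y_1>0$ such that $V(y_1,0)\ge(\bar p+1/\delta)y_1$ for large $M$. For $y\le y_1$, \eqref{eta} and \eqref{scale} give $V_y(y,k)\ge\delta V(y_1,0)/y_1>1$. So $v^*>0$ and $y^*\ge y_1$.

By Lemma \ref{div}(d), $Me^{-Mk^*/\bar\beta}\ge rc/\mu$, so $k^*\to0$. By \eqref{pbar}, $V_y(\cdot,k^*)\le\bar p$ on $(y_d,y^*)$. If $y_d\le\theta k^*$, then $V(y_1,0)\le A(\theta k^*)^\delta+\bar py_1$, which is false for large $M$.\hfill$\diamond$

\subsection{Proof of Theorem \ref{T5}}

We use a technology that is steep at first and then affine over a long range. If sales followed thresholds, the value of a very large firm would be concave. We show that it would then be too small.

{\it Step 1: parameters.} Let $s=r/(2\mu)$, $x_0=\theta/s$ and $y_a=\mu/(2\Gamma_0)$. Take $\gamma>1/2$ so close to $1$ that
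\[
x_0\le y_a,\qquad rx_0<\mu,\qquad y_a^{1-\delta}x_0^\delta>3\bar px_0 .
\]
Let $\alpha(\ell)=\lambda\ell^+$ with $\lambda>\mu/x_0$. Let $\beta_n$ satisfy Assumption \ref{H1} and equal $1+sk$ on $[k_1,n]$. By Lemma \ref{steep}, we can fix $k_1\in(0,1)$ so that
\begin{equation}\label{big}
V_n(x_0,0)\ge3\bar px_0\qquad\hbox{for all }n\ge1.
\end{equation}
As $\mu s<rc$, no optimal purchase ends above $k_1$, by Lemma \ref{div}(d). Suppose that the theorem fails for every $\beta_n$. Thus a sale that is optimal at some equity level is optimal at all lower levels.

{\it Step 2: scaling.} For $z,\xi\ge0$, let $\pi(z,\xi)=\min_{[\xi,\infty)}f'$, where
\[
\tfrac12\sigma^2f''(t)+\big(\mu-\lambda(x_0-t)^+\big)f'(t)-rf(t)=0,\qquad f(\xi)=z,\quad f'(\xi)=1 .
\]
Since $f'\to\infty$, $\pi$ is continuous. By (C), $\pi(z,\xi)<\pi(z',\xi)$ whenever $z<z'$ and $\pi(z',\xi)<1$.

Write $x=y+x_0$ and $u=1+sk$. For $k\in[k_1,n]$, the change of variable $t=x/u$ turns $\Lc_kf=0$ into the equation above. Now $V=V_n(\cdot,k)$ satisfies $\Lc_kV\le0$ and $1\le V_y\le V/y$. Applying (C) to the solutions with data $(V,V_y)$ and $(xV/y,V/y)$ at $y$, we obtain
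\begin{equation}\label{pi}
V_y\,\pi\Big(\frac V{uV_y},\frac xu\Big)\ge1,\qquad\frac Vy\,\pi\Big(\frac xu,\frac xu\Big)\ge1 .
\end{equation}
Let $l_n(y)$ be the least size with $V_n(y,l_n)=V_n(y,n)$. If $l_n>k_1$, no trade from $l_n$ is optimal at any equity level $\ge y$. So $V_n(\cdot,l_n)$ solves $\Lc_{l_n}V=0$ from $y$ until its slope reaches $1$. The first inequality in \eqref{pi} is then an equality at $(y,l_n)$, and $V_y\le\bar p$ there by \eqref{pbar}. If $l_n\le k_1$, then $V_n(y,n)\le y+C_1$ with $C_1=\mu(1+sk_1)/r$, by Lemma \ref{div}(a). Together these facts give $V_n(y,n)\le\bar py+C_1$ for all $y$.

{\it Step 3: the limit.} By Lemma \ref{ode}, a subsequence of $V_n(\cdot,n)$ converges in $C^1_{\rm loc}$ to a function $E$. It is concave, because $\Phi(y,n,\eta)\to0$. Let $p=\lim_{y\to\infty}E(y)/y=\inf E'\le\bar p$. In the second inequality of \eqref{pi}, take $u=x/\xi$, and let first $n$ and then $y$ tend to infinity. This gives
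\[
p\,\pi(\xi,\xi)\ge1\qquad\hbox{for all }\xi>0 .
\]
As $rx_0<\mu$, we have $\pi(x_0,x_0)<1$, and so $p>1$. Hence, for large $y$, $l_n(y)>k_1$ for all large $n$. Fix such a $y$, put $h=E(y)/E'(y)$, and let $t\ge0$ be a limit point of $1/\beta_n(l_n)$. Then $E'(y)\pi(th,tx)=1$, and therefore
\begin{equation}\label{min}
\pi(th,tx)\le1/p\le\pi(\xi,\xi)\qquad\hbox{for all }\xi>0 .
\end{equation}

Suppose $t=0$, and let $f$ be the solution with $z=\xi=0$. Its slope attains its minimum $\pi(0,0)<1$ at some $\xi_2>0$. Since $\lambda x_0>\mu$, we have $f''(0)>0$. So $f(\xi)/\xi$ has a maximum greater than $1$ on $(0,\xi_2]$. It is not attained at $\xi_2$, where $f'<1$. At a maximizer, $f'(\xi)=f(\xi)/\xi>1$, and thus $\pi(\xi,\xi)=\pi(0,0)/f'(\xi)<\pi(0,0)$. This contradicts \eqref{min}.

So $t>0$, and \eqref{min} with $\xi=tx$ gives $h\le x$. Thus $E-xE'\le0$ for large $y$. By concavity $E-xE'$ is nondecreasing, so the inequality holds for all $y$. Then $E/x$ is nondecreasing, and $E(y)\le p(y+x_0)$. At $y=x_0$ this contradicts \eqref{big}.\hfill$\diamond$

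\section{Appendix}

\subsection{Proof of Lemma \ref{ode}}

Fix $k>0$. By Lemma \ref{basic}, a $C^2$ function $\varphi$ that touches $V(\cdot,k)$ at $y$, from either side, has $1\le\varphi'(y)\le v/y$, where $v=V(y,k)$. If it touches from below, dynamic programming with no control gives $\Lc_k\varphi(y)\le0$. If it touches from above and $\varphi'(y)=1$, then $\varphi''(y)\ge0$ by \eqref{trade}.

Suppose that it touches strictly from above and $\varphi'(y)>1$. Extend $V$ by $0$ for negative equity. By \eqref{trade}, the function
\[
(z,j)\mapsto V(z-c(j-k)^+,j)-\varphi(z)
\]
is nonpositive for $z$ near $y$, and vanishes exactly on $\{y\}\times J(v,k)$. Choose smooth functions $\chi_n$ with $0<\chi_n'<c$ that converge locally uniformly to $c(j-k)^+$. Maximize $V(z-\chi_n(j),j)-\varphi(z)$ over a compact neighborhood of this zero set in $\{j\ge0\}$. A subsequence of maximizers converges to some $(y,j)$ with $j\in J(v,k)$.

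The test function $(z,j)\mapsto\varphi(z+\chi_n(j))$ satisfies the three gradient inequalities of \eqref{hjb} strictly. So the subsolution property applies to the first term, and in the limit
\[
\tfrac12\sigma^2\beta(j)^2\varphi''(y)+b(\st{v,j})\varphi'(y)-rv\ge0 .
\]
This forces $j>0$. Since $b\le\mu\beta$, it also gives $\varphi''(y)\ge-\mu^2\varphi'(y)^2/(2\sigma^2rv)$.

Thus $V(\cdot,k)$ is locally semiconvex and semiconcave, locally uniformly in $k$. This proves the regularity, and joint continuity of $V_y$ follows from that of $V$. For $0<j\in J(v,k)$, the function $V(\cdot-c(j-k)^+,j)$ touches $V(\cdot,k)$ from below at $y$, so the slopes agree. At points of twice differentiability, take for $\varphi$ the Taylor polynomial plus $\pm\eps(z-y)^2$ and let $\eps\to0$. This gives the two inequalities. Finally, $V_{yy}=0$ a.e.\ on $\{V_y=1\}$.\hfill$\diamond$

\subsection{Proof of Theorem \ref{T2}(iii)}

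{\it Construction.} Let $(v_s)$ be a Brownian motion started at $V(y,k)$ and reflected downward at $v^*$ by a process $Z$. Stop it when it reaches a small level $\eps$. Keep $K=k$ until $\inf\{s:J(v_s,k)\ne\{k\}\}$. At that time, or at times decreasing to it, a sale or a purchase is optimal. Start a phase of that type.

In a sale phase, put $K_s=S(m_s,k_0)$, so that $K_s<k_0$ after the start. End the phase at the infimum of the later times with $P(v_s,K_s)>K_s$, and start a purchase phase. In a purchase phase, put $K_s=P(M_s,k_0)$. End it at the infimum of the later times with $S(v_s,K_s)<K_s$, and start a sale phase.

By Theorem \ref{T2}(ii) and Lemma \ref{floor}, $K$ stays in a compact subset of $(0,k^*]$. By Lemma \ref{sep}(b), a phase ends only when $v$ is at distance at least $\kappa$ from its running extremum. So $K$ is constant just before the end of each phase, and phases do not accumulate. Inside each phase and during the initial wait, $J(v_s,K_s)=\{K_s\}$. We take the right-continuous version of $K$, which equals $k^*$ whenever $v=v^*$.

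The process $a_s=\sigma\beta(K_s)V_y(\st{v_s,K_s})$ is bounded above and away from zero. Adding the drift $rv/a^2$ by Girsanov's theorem and changing time by $dt=ds/a^2$, we obtain
\[
dv_t=rv_t\,dt+a_t\,dW_t-dZ_t .
\]
These laws are consistent as $\eps\downarrow0$.

{\it Verification.} We claim that $Y_t=\bar y(v_t,K_t)$ satisfies \eqref{dyn}. Within a phase, let $K^n$ follow the same rule as $K$, but be updated only at the start and when the running extremum reaches a multiple of $2^{-n}v^*$. Each update is an optimal trade, so $\bar y(v,K^n)$ jumps by $-c(\Delta K^n)^+$. Between updates, It\^o's formula for functions with Lipschitz derivative applies, with $\bar y_v=1/V_y$ and $\bar y_{vv}=\rho/V_y^2$.

The running extremum spends no time at any given level other than $v^*$, and $S(\cdot,k_0)$ and $P(\cdot,k_0)$ have countably many jumps. So $K^n_t\to K_t$ for a.e.\ $t$. For a.e.\ $t$ we also have $v_t<v^*$, hence $V_y>1$, and $J(v_t,K_t)=\{K_t\}$. By Lemma \ref{ode}, the upper semicontinuity of $J$ and the occupation time formula, $\rho(\st{v_t,K_t^n})\to\Phi(Y_t,K_t,\eta)$ for a.e.\ $t$.

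The drift therefore converges boundedly to $\eta+\frac12\sigma^2\beta^2\Phi=b$, and the volatility to $\sigma\beta(K_t)$. The coefficient of $dZ$ is $-1$, because $V_y(\st{v^*,j})=1$ for $j\le k^*$. This proves \eqref{dyn}.

Let $\tau_\eps$ be the time at which $v$ reaches $\eps$. As $a$ is bounded up to $\tau_\eps$,
\[
V(y,k)=\E\int_0^{t\wedge\tau_\eps}e^{-rs}dZ_s+\E\big[e^{-r(t\wedge\tau_\eps)}v_{t\wedge\tau_\eps}\big].
\]
The last term is at most $e^{-rt}v^*+\eps$. If $\tau_\eps$ has a finite limit as $\eps\to0$, that limit is the ruin time, since $0<Y\le v$. Letting $t\to\infty$ and $\eps\to0$ shows that the policy is optimal.\hfill$\diamond$

\end{document}
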